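# A note on the number of segments in an adaptive path for the proportional hazards model

Claude

*Autonomous unpublished manuscript*

## Summary

A fast way to select variables in the Cox model is to expand the log partial likelihood to second order at its maximum, compute a piecewise-linear path from the expansion, and search along the path. We ask how many segments the path needs in order to pass close to the oracle estimator, however the search is done. Let the number $s\ge3$ of active covariates be fixed, and let the total number $p$ satisfy $n^{\varepsilon}\le p\le n^{1-\varepsilon}$. We construct a family of Cox models, with bounded and nearly orthogonal fixed designs, on which every $K$-segment path computed from the expansion misses the oracle estimator by order $(p/n)K^{-2/(2s-5)}$ in the worst case. The bound persists if the path may also use any statistic that is invariant under linear recoding of the covariates, and it is attained in that class of paths. On this family, such a path can come within $o_P(n^{-1/2})$ of the oracle estimator if and only if $K/(p/\sqrt n)^{s-5/2}\to\infty$. For $p\le n^{3/4-\varepsilon}$ the condition remains sufficient when the expansion is the only statistic used.

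*Some key words:* Adaptive lasso; Invariance; Least squares approximation; Lower bound; Oracle property; Partial likelihood; Regularization path.

## 1. Introduction

Zou (2008) proposed applying the adaptive lasso (Zou, 2006) to a quadratic approximation of Cox's log partial likelihood. The data enter the approximation only through the maximum partial likelihood estimate and the observed information, and least angle regression (Efron et al., 2004) gives the whole piecewise-linear path. For a fixed number of covariates, he showed that a suitable point on the path has the oracle property. Wang & Leng (2007) developed the same device for general losses, and Leng & Li (2010) allowed a diverging number of parameters. It has since been used for very large survival studies (Wang et al., 2018) and for distributed data (Zhu et al., 2021).

A quadratic approximation can be expected to develop a bias when the dimension $p$ exceeds $\sqrt n$, a scale familiar from Portnoy (1988). Penalizing the exact partial likelihood remains effective in much higher dimensions (Bradic et al., 2011). A bias does not by itself defeat a path-based method, however. A path offers a continuum of candidates, and Zou (2008) chooses among them with the exact partial likelihood. A better path might sweep through the possible values of the bias and leave the tuning step to find the right one.

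How many segments would this take? For $s\ge3$ active covariates and $n^\varepsilon\le p\le n^{1-\varepsilon}$, we construct a well-conditioned family of Cox models on which the critical number is $(p/\sqrt n)^{s-5/2}$. The lower bound covers every piecewise-linear path computed from the approximation and every tuning rule, including rules that know the true coefficients. The matching upper bound uses two further scalar statistics, which are unnecessary on this family when $p\le n^{3/4-\varepsilon}$.

The closest earlier lower bounds are of two kinds. Mairal & Yu (2012) showed that the lasso path can have $(3^p+1)/2$ segments, which concerns how many segments one particular path may have. Pilanci & Wainwright (2016) and Li et al. (2026) bounded the accuracy of point estimators in linear regression that are based on a sketch or on proxy summary data. We know of no earlier bound on the number of segments that every path built from the quadratic approximation must have. Our proof averages over a group of transformations, as in the Hunt–Stein theorem (Lehmann & Romano, 2005, Ch. 8).

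## 2. Background

We observe times $y_i$, failure indicators $d_i$ and covariates $x_i=(u_i^{\rm T},z_i^{\rm T})^{\rm T}$ for $i=1,\dots,n$. Here $u_i\in\mathbb R^s$ is active, $z_i\in\mathbb R^q$ is inactive and $p=s+q$. The design matrix is partitioned accordingly as $X=(X_1,X_2)$. The hazard is $h_0(t)\exp(\beta_0^{\rm T}x)$ with $\beta_0=(b_0,0)$, and censoring is independent of failure given the covariates. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Let $t_1<\dots<t_m$ be the failure times, $R_r$ the risk set at $t_r$ and $i_r$ the subject who fails. The negative log partial likelihood is
$$
\ell(\beta)=\sum_{r=1}^m\Big\{\log\sum_{i\in R_r}\exp(\beta^{\rm T}x_i)-\beta^{\rm T}x_{i_r}\Big\}.
$$
Denote its minimizer by $\hat\beta^{\rm C}=(\hat\beta_1^{\rm C},\hat\beta_2^{\rm C})$ and its Hessian there by $\hat I$. The path of Zou (2008) consists of the minimizers, for $\lambda\ge0$, of
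$$
\tfrac12(\beta-\hat\beta^{\rm C})^{\rm T}\hat I(\beta-\hat\beta^{\rm C})+\lambda\sum_{j=1}^p w_j|\beta_j|, \tag{1}
$$
where $w_j$ is a fixed negative power of the absolute value of the $j$th entry of $\hat\beta^{\rm C}$.

The oracle estimator $\tilde b$ minimizes $\ell(b,0)$. Put $\Delta=\ell(\tilde b,0)-\ell(\hat\beta^{\rm C})$ and
$$
J=\hat I_{11},\qquad W=J^{-1}\hat I_{12},\qquad \theta=\hat\beta_1^{\rm C}+W\hat\beta_2^{\rm C}.
$$
The vector $\theta$ minimizes the quadratic term of (1) over the true submodel. It is the approximation to $\tilde b$ used by Lawless & Singhal (1978). The pair $(\hat\beta^{\rm C},\hat I)$ is determined by $J$, $W$, $\theta$, $\hat\beta^{\rm C}_2$ and the Schur complement $\hat I_{22}-W^{\rm T}JW$.

For an invertible $s\times s$ matrix $A$ and an $s\times q$ matrix $D$, the *recoding* $(A,D)$ replaces $X$ by $(X_1A,\;X_2+X_1AD)$ and leaves the outcomes alone. The result is a Cox model with coefficient vector $(A^{-1}b_0,0)$. Direct substitution shows that $\hat\beta_2^{\rm C}$ and the Schur complement are unchanged, while
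$$
(J,\;W,\;\theta,\;\tilde b)\longmapsto(A^{\rm T}JA,\;A^{-1}W+D,\;A^{-1}\theta,\;A^{-1}\tilde b). \tag{2}
$$
A statistic is *invariant* if no recoding changes it. Examples are the outcomes, $\Delta$, and the fitted risk scores of all subjects under the full model and under the true submodel.

**Definition.** A *Wald path with $K$ pieces* is a union $\Gamma$ of at most $K$ line segments in $\mathbb R^p$, possibly unbounded, which is a measurable function of $\hat\beta^{\rm C}$, $\hat I$ and an invariant statistic. Its error is
$$
{\rm err}(\Gamma)=\inf_{\beta\in\Gamma}\|\beta-(\tilde b,0)\|.
$$
A sequence of paths is *adaptive* if $\sqrt n\,{\rm err}(\Gamma_n)\to0$ in probability.

A Wald path need not be connected or solve a penalized problem, and its construction may use knowledge of the true submodel.

## 3. The number of segments in an adaptive path

### 3·1. *Main idea*

Let $N=(J/n)^{1/2}$, and write
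$$
N(\tilde b-\theta)=\xi\,\frac{N\theta}{\|N\theta\|}+\rho v,\qquad \rho\ge0,\quad \|v\|=1,\quad v\perp N\theta . \tag{3}
$$
By (2), the scalars $\xi$ and $\rho$ are invariant. The direction $v$ ranges over a sphere of dimension $s-2$, and a recoding can rotate it without altering $(\hat\beta^{\rm C},\hat I)$. A Wald path must therefore pass near most of that sphere. One segment can pass within $\eta$ of a fraction of order $\eta^{s-5/2}$ of the unit sphere, the best choice being a tangent. If $\rho$ is of order $p/n$, root-$n$ accuracy corresponds to $\eta$ of order $\sqrt n/p$.

The argument requires a model in which $\rho$ really is of order $p/n$. It also requires $W$ to be very small, because the recoding that rotates $v$ depends on the data and must be concealed by a small perturbation of the design chosen in advance. The model of §3·3 has both properties.

### 3·2. *Constructing a path*

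The upper bound is deterministic and places no moment or boundedness condition on the inactive covariates.

**Proposition 1.** *Let $s\ge3$. Suppose that $\hat\beta^{\rm C}$ and $\tilde b$ exist, that $\hat I$ is positive definite and that $\theta\ne0$. Put*
$$
U=\Delta\,\max_{i,j}\|u_i-u_j\|\,/\,\lambda_{\min}(J).
$$
*Then $\|\theta-\tilde b\|\le U$. For every $K\ge2$ there is a connected Wald path $\Gamma$ from $\hat\beta^{\rm C}$ to the origin, with $K$ pieces and using only the invariants $\xi$ and $\rho$, such that*
$$
{\rm err}(\Gamma)\le C_s\,U K^{-2/(2s-5)},
$$
*where $C_s$ depends only on $s$.*

### 3·3. *A factorial model*

Fix $s\ge3$, $\varepsilon\in(0,1/2)$ and a vector $b_0$ whose entries are positive and not all equal. Let $n=2^{s+1}qk$ for an integer $k$, and let $n\to\infty$ with $n^\varepsilon\le p\le n^{1-\varepsilon}$.

In the *base model*, each $u\in\{-1,1\}^s$ is the active covariate vector of a cell of $n_0=2qk$ subjects. Let $\iota=(1,\dots,1)^{\rm T}$ and let $G$ be the cell with $u=\iota$. Divide $G$ into groups $G_{g+}$ and $G_{g-}$ of size $k$, for $g=1,\dots,q$. Take an orthonormal basis $o_1,\dots,o_q$ of $\mathbb R^q$ whose entries are bounded by $(2/q)^{1/2}$, such as the cosine basis. Put $\sigma=(2^sq)^{1/2}$, and set $z_i=\pm\sigma o_g$ on $G_{g\pm}$ and $z_i=0$ outside $G$. The entries of $X$ are then uniformly bounded, and $X^{\rm T}X=nI_p$.

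Failure times are independent and exponential with rates $h(u_i)$, where $h(u)=\exp\{b_0^{\rm T}(u-\iota)\}\le1$. Subjects in $G$ are not censored. The others have independent censoring times with survival functions
$$
\exp[-\{1-h(u_i)\}t]\,f(t). \tag{4}
$$
The nonincreasing function $f=1+O(k^{-1}\log n)$ is specified in the Appendix. It is chosen so that the fitted mean of $u$ is nearly the same in all risk sets, which makes $W$ small.

Following Erdős et al. (2013), write $F\prec F'$ if ${\rm pr}(\|F\|\le n^\eta F')\to1$ for every $\eta>0$. For indexed quantities, the inequality is required to hold simultaneously for all indices. Define
$$
H=\sum_{u\ne\iota}h(u),\quad \mu_j=\tanh b_{0j},\quad J_0=2^{-s}(1+H)\,{\rm diag}(1-\mu_j^2),\quad v_0=\tfrac12J_0^{-1}(\iota-\mu).
$$

**Proposition 2.** *In the base model, with probability tending to one, $\hat\beta^{\rm C}$ and $\tilde b$ exist and $\hat I$ is positive definite. Moreover, $\|\hat\beta^{\rm C}-\beta_0\|\to0$ and $\Delta/q\to1/2$ in probability, $\tilde b-b_0=O_P(n^{-1/2})$, and*
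$$
\frac Jn-J_0\prec \frac1{\sqrt n}+\frac pn,\qquad
\theta-\tilde b-\frac qn v_0\prec\frac{\sqrt p}{n}+\frac{p^2}{n^2},\qquad
W\prec\frac{\sqrt p}{n}. \tag{5}
$$

The entries of $v_0$ are proportional to $1/(1+\tanh b_{0j})$, so $v_0$ is not parallel to $b_0$. It follows from (3) and (5) that, for constants $\xi_0$ and $\rho_0>0$ depending only on $b_0$,
$$
(\xi,\rho)-\frac qn(\xi_0,\rho_0)\prec\frac{\sqrt p}{n}+\frac{p^2}{n^2}. \tag{6}
$$

### 3·4. *Asymptotic theory*

Fix $\delta\in(0,1/2)$ so small that $A^{-1}b_0$ has no zero entry when $\|A-I_s\|\le\delta$. Let $\mathcal P_n$ be the family of recodings of the base model with $\|A-I_s\|\le\delta$ and $\|D\|\le\delta$. Throughout $\mathcal P_n$ the covariates are bounded, the eigenvalues of $X^{\rm T}X/n$ are $1+O(\delta)$, and the active coefficients are bounded away from zero. The rule defining a path may depend on the base model, but not on $(A,D)$.

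Let $\Pi$ be the following prior on $\mathcal P_n$. The matrix $A$ is uniform on its ball. Independently, the entries of $(sq)^{1/2}D/\delta$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

**Theorem 1.** *Let $s\ge3$ and $n^\varepsilon\le p\le n^{1-\varepsilon}$. There is a constant $C$, depending only on $s$, $b_0$ and $\delta$, such that, for all Wald paths $\Gamma_n$ with $K_n$ pieces and all $\eta_n>0$,*
$$
\int{\rm pr}_{A,D}\Big\{{\rm err}(\Gamma_n)\le\eta_n\,\frac pn\,K_n^{-2/(2s-5)}\Big\}\,d\Pi(A,D)\le C\eta_n^{s-5/2}+o(1). \tag{7}
$$
*Conversely, for any $K_n\ge2$ there are connected Wald paths with $K_n$ pieces whose error is $O_P\{(p/n)K_n^{-2/(2s-5)}\}$ uniformly over $\mathcal P_n$.*

**Theorem 2.** *In the setting of Theorem 1, let $K_n\ge2$ and $L_n=(p/\sqrt n)^{s-5/2}$.*

(i) *If $K_n/L_n\to\infty$, there are connected Wald paths with $K_n$ pieces that are adaptive uniformly over $\mathcal P_n$. If also $p\le n^{3/4-\varepsilon}$, they can be chosen to depend on the data only through $(\hat\beta^{\rm C},\hat I)$.*

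(ii) *If $K_n/L_n$ does not tend to infinity, then, for any Wald paths $\Gamma_n$ with $K_n$ pieces and almost every fixed $A$ in the ball, there are $D_n$ with $\|D_n\|\le\delta$ such that $\Gamma_n$ is not adaptive under $(A,D_n)$.*

(iii) *If $K_n/L_n\to0$, the $D_n$ in* (ii) *can be chosen so that no estimator taking values in $\Gamma_n$ is root-$n$ consistent.*

The proofs are in the Appendix. In (ii) and (iii) the active coefficient vector $A^{-1}b_0$ is fixed, so the failure is not caused by coefficients drifting towards zero.

### 3·5. *Tuning*

The error of a path is an infimum over all its points. The lower bounds therefore apply to tuning by AIC with the exact partial likelihood, by crossvalidation, or by any other rule.

Suppose that $p$ is of order $n^\alpha$ with $1/2<\alpha<1$. By Theorem 2(iii), no Wald path with $O(p^c)$ pieces yields root-$n$ consistency throughout $\mathcal P_n$ once
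$$
s>\frac52+\frac{c\,\alpha}{\alpha-1/2}.
$$
Least angle regression costs about as much as one least squares fit when the path has $O(p)$ pieces. For $\alpha=2/3$, seven active covariates defeat every Wald path of that size.

The particular path (1) fails sooner. Its points with the correct support have the form $(\theta-\lambda J^{-1}v,0)$ with $v_j=\pm w_j$, and so lie on at most $2^s$ lines. If $p/\sqrt n\to\infty$, no rule for choosing $\lambda$ makes it both selection consistent and root-$n$ consistent throughout $\mathcal P_n$.

The models themselves are easy to fit. By Proposition 2 and (2), $\hat\beta^{\rm C}$ is consistent uniformly over $\mathcal P_n$. Thresholding it and refitting by partial likelihood returns $\tilde b$ with probability tending to one. The long search is the price of building the path without going back to the covariates.

## 4. Discussion

The paths attaining the bound use either two numbers from the oracle fit or two constants of the base model. They show that the exponent $s-5/2$ is exact in the settings stated, and are not proposed for practical use. If only the submodel and a bound of order $p/n$ on $U$ are known, one can instead cover a ball around $\theta$ by parallel segments. This gives an adaptive path when $K_n/(p/\sqrt n)^{s-1}\to\infty$. For paths based on $(\hat\beta^{\rm C},\hat I)$ alone, over all models obeying such a bound, we do not determine where the exponent lies between $s-5/2$ and $s-1$.

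## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### *Two lemmas*

For $i\in R_r$, let $\hat w_{ri}$ be proportional to $\exp(x_i^{\rm T}\hat\beta^{\rm C})$ and $\tilde w_{ri}$ to $\exp(u_i^{\rm T}\tilde b)$, each normalized to sum to one over $R_r$. Put
$$
\bar u_r=\sum_i\hat w_{ri}u_i,\qquad \phi_{ri}=\hat w_{ri}\log(\hat w_{ri}/\tilde w_{ri})-\hat w_{ri}+\tilde w_{ri}\ge0 .
$$

**Lemma 1.** *If $\hat\beta^{\rm C}$ and $\tilde b$ exist and $J$ is invertible, then*
$$
J(\theta-\tilde b)=\sum_r\sum_{i\in R_r}(u_i-\bar u_r)\phi_{ri},\qquad \sum_r\sum_{i\in R_r}\phi_{ri}=\Delta .
$$

*Proof.* Let $\gamma=\hat\beta^{\rm C}-(\tilde b,0)$. On $R_r$, $\log(\hat w_{ri}/\tilde w_{ri})=x_i^{\rm T}\gamma-c_r$, where $c_r$ is the logarithm of the ratio of the normalizing constants. The vector $J(\theta-\tilde b)$ is the first block of $\hat I\gamma$, and so equals $\sum_{r,i}(u_i-\bar u_r)\hat w_{ri}\log(\hat w_{ri}/\tilde w_{ri})$. The two score equations for the active coefficients give $\sum_{r,i}u_i\hat w_{ri}=\sum_{r,i}u_i\tilde w_{ri}$. Hence $\sum_{r,i}(u_i-\bar u_r)(\tilde w_{ri}-\hat w_{ri})=0$, which proves the first identity. By the full score equation,
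$$
\sum_{r,i}\phi_{ri}=\sum_r\Big(\sum_i\hat w_{ri}x_i^{\rm T}\gamma-c_r\Big)=\sum_r(x_{i_r}^{\rm T}\gamma-c_r)=\Delta. \qquad\square
$$

The half power in the next lemma is the usual gain from tangency, as in Dudley's (1974) approximation of convex bodies.

**Lemma 2.** *Let $S^l$ be the unit sphere in $\mathbb R^{l+1}$, with $l\ge1$.*

(a) *For $\eta>0$, the points of $S^l$ within $\eta$ of a given line have uniform probability at most $C_l\eta^{l-1/2}$.*

(b) *For $0<\eta\le1$, there is a union of at most $C_l\eta^{-(l-1/2)}$ segments that passes within $\eta$ of every point of $S^l$.*

*Proof.* In (a) we may assume $\eta\le1/4$. Project along the line. The uniform distribution becomes a density proportional to $(1-\|w\|^2)^{-1/2}$ on the unit ball of $\mathbb R^l$, and we need the mass of a ball with radius $\eta$ and some centre $w_0$. If $\|w_0\|\le1/2$, the mass is $O(\eta^l)$. Otherwise the ball lies in a cone of solid angle $O(\eta^{l-1})$ and in a radial interval of length $2\eta$. The integral of $(1-x)^{-1/2}$ over the part of such an interval in $[0,1]$ is $O(\eta^{1/2})$.

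For (b), take an $\eta/2$-net of $S^{l-1}$ with $O(\eta^{1-l})$ points. The meridians $\{(w\sin t,\cos t):0\le t\le\pi\}$, for $w$ in the net, pass within $\eta/2$ of every point of $S^l$. Each meridian lies within $\eta/8$ of an inscribed polygon with $\lceil\pi\eta^{-1/2}\rceil$ edges. $\square$

### *Proof of Proposition 1*

Lemma 1 gives $\|J(\theta-\tilde b)\|\le U\lambda_{\min}(J)$. Hence $\|\theta-\tilde b\|\le U$ and $\rho\le\|N(\theta-\tilde b)\|\le U\lambda_{\min}(N)$. For $K$ below any fixed constant, the two-piece path through $(\theta,0)$ therefore suffices.

For larger $K$, apply Lemma 2(b) with $l=s-2$ to the sphere of possible directions $v$ in (3). It gives at most $(K-1)/2$ segments passing within $\eta=CK^{-2/(2s-5)}$ of every direction. Map them into the true submodel by
$$
v\longmapsto\theta+\xi\theta/\|N\theta\|+\rho N^{-1}v. \tag{A1}
$$
The images pass within $\rho\eta/\lambda_{\min}(N)\le U\eta$ of $\tilde b$. Join them in sequence, starting at $\hat\beta^{\rm C}$ and ending at the origin. $\square$

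### *Proof of Proposition 2*

Both $q$ and $k$ are at least $cn^\varepsilon$, and $n$ is a constant multiple of $qk$. Statements about random quantities hold with probability tending to one.

*Step 1. Choice of $f$.* Let $\tau=\log(n\log n)$. Let $\mathcal F$ be the set of nonincreasing, 1-Lipschitz functions $f:[0,\infty)\to[1/2,1]$ that satisfy $f(0)=1$ and are constant beyond $\tau$. It is convex and compact in the supremum norm. For $f\in\mathcal F$, put
$$
\Lambda(t)=\frac1{1+H}\int_0^t\Big\{\frac1{f(v)}+H\Big\}dv,\qquad P^*_{g\pm}=\sum_{i\in G_{g\pm}}\Lambda(y_i),
$$
and let $a_g^*$ be $\frac12\log(P^*_{g-}/P^*_{g+})$ truncated to $[-1,1]$. We have $1\le\Lambda'\le2$, and the times in $G$ are standard exponential whatever $f$ is.

For $i\in G_{g+}$, define $\psi(t)=E(e^{a_g^*}\mid y_i\ge t)$. By lack of memory, the conditioning amounts to replacing $y_i$ by $y_i+t$. Thus $\psi$ is nonincreasing, with Lipschitz constant at most $e\,E\{(\sum_{i\in G_{g+}}y_i)^{-1}\}=e/(k-1)$. By symmetry, $\psi(0)=E\cosh a_g^*\ge1$. For large $n$, the map $f\mapsto\psi\{\min(\cdot,\tau)\}/\psi(0)$ therefore takes $\mathcal F$ into itself. It is continuous, since changing $f$ uniformly by $\eta$ changes $a_g^*$ by at most $4\eta$.

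By Schauder's theorem the map has a fixed point, which we use in (4). It satisfies $1-f\le C\tau/k$. Since $|a_g^*|\le Ck^{-1}\sum_\pm|P^*_{g\pm}-EP^*_{g\pm}|$, we have $E|a_g^*|^j\le C_jk^{-j/2}$ for all $j\ge 2$. In particular, $a_g^*\prec k^{-1/2}$, the truncation is inactive, and $\omega=\psi(0)=1+O(1/k)$.

*Step 2. Concentration.* All observed times are below $\tau$, so we consider only $t\le\tau$. Let $Y_u(t)$ and $Y_{g\pm}(t)$ be the numbers at risk in cell $u$ and in $G_{g\pm}$. Define
$$
\nu=\nu(t)=n_0e^{-t}f(t),\qquad \nu_r=\nu(t_r),\qquad \Lambda^\circ(t)=\sum_{t_r\le t}\frac1{(1+H)\nu_r},
$$
$$
M_t(a)=\sum_g\{e^{a_g}Y_{g+}(t)+e^{-a_g}Y_{g-}(t)\}\qquad(a\in\mathbb R^q).
$$
Then $\nu\ge c/\log n$, and $EY_u(t)=\nu$ for $u\ne\iota$. The fixed-point property gives $EM_t(a^*)=\omega\nu$. Failures occur with mean density $n_0e^{-t}\{1+Hf(t)\}$, so $E\Lambda^\circ=\Lambda$. We claim that
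$$
Y_u(t)-\nu\prec\nu^{1/2}\ \ (u\ne\iota),\qquad M_t(0)-n_0e^{-t}\prec\nu^{1/2},\qquad M_t(a^*)-\omega\nu\prec\nu^{1/2}, \tag{A2}
$$
$$
Y_{g\pm}(t)-ke^{-t}\prec(\nu/q)^{1/2}+1,\qquad \Lambda^\circ(t)-\Lambda(t)\prec\nu^{-1/2}. \tag{A3}
$$

We use the inequality of Rosenthal (1970): for independent centred $V_i$ and $j\ge2$,
$$
E\Big|\sum V_i\Big|^j\le C_j\Big\{\Big(\sum EV_i^2\Big)^{j/2}+\sum E|V_i|^j\Big\}.
$$
It applies directly to the binomial counts. With $x=ke^{-t}$, the $g$th summand of $M_t(a^*)$ differs from $2x$ by
$$
e^{a_g^*}(Y_{g+}-x)+e^{-a_g^*}(Y_{g-}-x)+2x(\cosh a_g^*-1),
$$
whose $j$th absolute moment is at most $C_j(x^{j/2}+x)$. These summands are independent. The variable $\Lambda^\circ(t)$ is a sum over subjects of independent terms whose $j$th moments total at most $C_j\nu^{1-j}$. Markov's inequality with large $j$ now gives (A2) and (A3) on a grid of mesh $1/n$, and monotonicity in $t$ extends them to $[0,\tau]$.

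By (A2), the number at risk at an observed time $y_i$ and the number $\nu(y_i)$ dominate each other in the sense of $\prec$. The numbers at risk at the observed times are $1,\dots,n$. Hence
$$
\sum_i\nu(y_i)^{-1}\prec1,\qquad \sum_i\nu(y_i)^{-1/2}\prec n^{1/2}. \tag{A4}
$$
We also have
$$
\sum_g\{Y_{g\pm}(t)-ke^{-t}\}^2\prec\nu. \tag{A5}
$$
For $\nu\ge q$ this follows from (A3). For $\nu<q$, use $Y_{g\pm}\prec1$, $\sum_gY_{g\pm}\prec\nu$ and $q(ke^{-t})^2\le C\nu$.

*Step 3. The two fits.* Parametrize $\beta$ by its active part $b$ and by $a_g=\sigma o_g^{\rm T}\beta_2$. Let $(\hat b,\hat a)$ minimize $\ell$ over the box $|b_j-b_{0j}|\le1$, $|a_g|\le1$. Put
$$
S_r=M_{t_r}(a)+\sum_{u\ne\iota}e^{b^{\rm T}(u-\iota)}Y_u(t_r),\qquad P_{g\pm}=\sum_rY_{g\pm}(t_r)/S_r.
$$
On the box, $c|R_r|\le S_r\le C|R_r|$, so $1/S_r\prec1/\nu_r$. The groups $G_{g+}$ and $G_{g-}$ each have exactly $k$ failures, and therefore
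$$
\partial\ell/\partial a_g=e^{a_g}P_{g+}-e^{-a_g}P_{g-}.
$$
At least $cn$ failures occur in $[0,1]$, where $Y_{g\pm}\ge ck$, so $P_{g\pm}\ge ck$. By (A3) and (A4), $P_{g+}-P_{g-}\prec k^{1/2}$. Both bounds are uniform on the box. Hence $|\hat a_g|<1$ and, at the minimizer,
$$
e^{2\hat a_g}=P_{g-}/P_{g+},\qquad \hat a_g\prec k^{-1/2}. \tag{A6}
$$
For $a$ in the convex hull of $0$, $\hat a$ and $a^*$, (A5) gives
$$
\|\nabla M_t(a)\|\prec\nu^{1/2}+ke^{-t}(q/k)^{1/2}\prec\nu^{1/2}. \tag{A7}
$$
Let $\kappa=1+(q/k)^{1/2}$, so that $\kappa n^{-1/2}$ is of order $n^{-1/2}+1/k$. From (A2), (A7) and $1-f\le C\tau/k$,
$$
M_t(\hat a)-M_t(0)\prec\kappa\nu^{1/2},\qquad M_t(0)-\nu\prec\kappa\nu^{1/2}. \tag{A8}
$$

Under weights proportional to $e^{b^{\rm T}u}$ on $\{-1,1\}^s$, the vector $u$ has mean $\mu(b)=(\tanh b_j)$ and covariance $\Sigma(b)={\rm diag}(1-\tanh^2b_j)$. By (A2) and (A8), the weighted mean and covariance of $u$ in $R_r$, at $(b,0)$ or at $(b,\hat a)$, differ from these by terms $\prec\kappa\nu_r^{-1/2}$. The active score at $(b_0,0)$ is a martingale integral with bounded integrand (Andersen & Gill, 1982), and so is $O_P(n^{1/2})$. Using (A4), we obtain, uniformly on the box and for $a\in\{0,\hat a\}$,
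$$
\frac{\partial\ell}{\partial b}-m\{\mu(b)-\mu\}\prec\kappa n^{1/2},\qquad \frac{\partial^2\ell}{\partial b\,\partial b^{\rm T}}-m\Sigma(b)\prec\kappa n^{1/2}.
$$
Also $m/n-2^{-s}(1+H)\prec\kappa n^{-1/2}$. It follows that $\hat b$ is interior, that $\hat b-b_0\prec\kappa n^{-1/2}$, and that $\tilde b$ exists with $\tilde b-b_0=O_P(n^{-1/2})$.

The first risk set meets every cell and every $G_{g\pm}$, so its covariates affinely span $\mathbb R^p$ and the Hessian of $\ell$ is positive definite. Thus $(\hat b,\hat a)$ is the global minimizer. We have $\|\hat\beta_2^{\rm C}\|=\|\hat a\|/\sigma\prec k^{-1/2}$, which proves consistency, and the Hessian estimate gives the first bound in (5). From now on, $S_r$ and $P_{g\pm}$ are evaluated at $(\hat b,\hat a)$.

*Step 4. The matrix $W$.* Let
$$
\zeta=\|\hat a-a^*\|,\qquad Z=\omega+\sum_{u\ne\iota}e^{\hat b^{\rm T}(u-\iota)},\qquad \chi=(1+H)/Z,
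$$
so that $\chi-1\prec\kappa n^{-1/2}$. By (A2) and (A7), $S_r-Z\nu_r\prec(1+\zeta)\nu_r^{1/2}$, and hence
$$
1/S_r-1/(Z\nu_r)\prec(1+\zeta)\nu_r^{-3/2}.
$$
Replacing $S_r$ by $Z\nu_r$ turns $P_{g\pm}$ into $\chi\sum_{i\in G_{g\pm}}\Lambda^\circ(y_i)$. By (A4) and (A5), the change in the vector $P_\pm=(P_{g\pm})$ has norm
$$
\prec(1+\zeta)\sum_r\nu_r^{-3/2}(\nu_rq^{-1/2}+\nu_r^{1/2})\prec(1+\zeta)k^{1/2}.
$$
Replacing $\Lambda^\circ$ by $\Lambda$ makes a further change with squared norm at most $\chi^2k\sum_i\{\Lambda^\circ(y_i)-\Lambda(y_i)\}^2\prec k$. Therefore $\|P_\pm-\chi P_\pm^*\|\prec(1+\zeta)k^{1/2}$. All entries of both vectors are at least $ck$, so (A6) yields $\zeta\prec(1+\zeta)k^{-1/2}$. This forces $\zeta\le1$, and we conclude that
$$
\|P_\pm-\chi P^*_\pm\|\prec k^{1/2},\qquad M_t(\hat a)-\omega\nu\prec\nu^{1/2}. \tag{A9}
$$

By (A2) and (A9), the fitted weight of each cell equals $\nu$ times a factor independent of $t$, up to an error $\prec\nu^{1/2}$. Hence $\bar u_r-\bar u\prec\nu_r^{-1/2}$ for a vector $\bar u$ that does not depend on $r$.

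Let $\bar z_r=\sum_i\hat w_{ri}z_i$. By (A7), $\|\bar z_r\|=\sigma\|\nabla M_{t_r}(\hat a)\|/S_r\prec(q/\nu_r)^{1/2}$. The score equation gives $\sum_r\bar z_r=\sum_id_iz_i=0$. Since $u_i=\iota$ whenever $z_i\ne0$,
$$
\hat I_{12}=\sum_r(\iota-\bar u_r)\bar z_r^{\rm T}=\sum_r(\bar u-\bar u_r)\bar z_r^{\rm T}\prec q^{1/2}\sum_r\nu_r^{-1}\prec q^{1/2}.
$$
This proves the third bound in (5).

*Step 5. The likelihood ratio.* Let $\alpha_r=\{M_{t_r}(\hat a)-M_{t_r}(0)\}/S_r$. Then $\alpha_r\prec k^{-1/2}$ by (A6), and $\alpha_r\prec\kappa\nu_r^{-1/2}$ by (A8). Using (A6) again,
$$
\ell(\hat b,0)-\ell(\hat b,\hat a)=\sum_r\log(1-\alpha_r),\qquad -\sum_r\alpha_r=\sum_g(P_{g+}^{1/2}-P_{g-}^{1/2})^2 .
$$
We have $\sum_r\alpha_r^2\prec\kappa^2$ and $0\le\ell(\hat b,0)-\ell(\tilde b,0)\le Cn\|\hat b-\tilde b\|^2\prec\kappa^2$. Hence $\Delta$ differs from the last sum of squares by a term $\prec\kappa^2$.

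Let $T_{g\pm}=\sum_{i\in G_{g\pm}}y_i$, which are independent gamma variables with shape $k$. Since $0\le\Lambda(t)-t\le C\tau t/k$, we have $P^*_{g\pm}/T_{g\pm}-1\prec1/k$ and, by Rosenthal's inequality, $(P^*_{g+}-P^*_{g-})-(T_{g+}-T_{g-})\prec k^{-1/2}$. As $T_{g+}-T_{g-}\prec k^{1/2}$, it follows that
$$
\{(P_{g+}^*)^{1/2}-(P_{g-}^*)^{1/2}\}-(T_{g+}^{1/2}-T_{g-}^{1/2})\prec1/k .
$$
By (A9), the vectors $(P_{g+}^{1/2}-P_{g-}^{1/2})$ and $\chi^{1/2}(T_{g+}^{1/2}-T_{g-}^{1/2})$ therefore differ in norm by a term $\prec1+q^{1/2}/k$. The variables $(T_{g+}^{1/2}-T_{g-}^{1/2})^2$ are independent, with mean $1/2+O(1/k)$ and bounded variance. Consequently,
$$
\Delta-q/2\prec q^{1/2}+q/k. \tag{A10}
$$

*Step 6. The bias.* The bounds on $\hat b-\tilde b$, $\hat a$ and $\alpha_r$ show that $\log(\hat w_{ri}/\tilde w_{ri})\prec k^{-1/2}$ for all $i$, and that $\log(\hat w_{ri}/\tilde w_{ri})\prec\kappa\nu_r^{-1/2}$ for $i\notin G$. In particular, $\phi_{ri}\le C\tilde w_{ri}\log^2(\hat w_{ri}/\tilde w_{ri})$. Step 3 gives $\bar u_r-\mu\prec\kappa\nu_r^{-1/2}$. By Lemma 1 and (A4),
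$$
J(\theta-\tilde b)-(\iota-\mu)\Delta=\sum_r\sum_{i\notin G}(u_i-\iota)\phi_{ri}+\sum_r(\mu-\bar u_r)\sum_i\phi_{ri}\prec\kappa^2+\frac{\kappa n^{1/2}}k\prec q^{1/2}+\frac qk .
$$
Combining this with (A10) and the first bound in (5) gives the second bound in (5). $\square$

### *Proof of Theorem 1*

Proposition 2 and (2) show that $U=O_P(p/n)$ uniformly over $\mathcal P_n$, so the upper bound follows from Proposition 1.

For the lower bound, let $J$, $W$, $\theta$, $\tilde b$ and $N$ refer to the base design, and put $N_0=J_0^{1/2}$. Let $\mathcal B$ be the set of $s\times s$ matrices with all singular values in $[1/C_0,C_0]$. Choose $C_0$ so large that $N_0A\in\mathcal B$ whenever $\|A-I_s\|\le\delta$, and let $B$ be uniform on $\mathcal B$. The density of $A$ under $\Pi$ is at most a constant times that of $N_0^{-1}B$. It therefore suffices to prove (7) with $A=N_0^{-1}B$, extending the path rule arbitrarily where necessary.

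The law of the outcomes does not depend on $(A,D)$. Condition on them, which fixes every invariant statistic. By (2), the path is then a function of
$$
(A^{\rm T}JA,\;A^{-1}\theta,\;A^{-1}W+D), \tag{A11}
$$
and the oracle estimator is $A^{-1}\tilde b$. We make two changes to the conditional law, each of size $o_P(1)$ in total variation.

First, replace $A^{-1}W+D$ by $D$. The square root of the density $\cos^2(\pi x/2)$, extended by zero, is absolutely continuous with a square-integrable derivative. A shift by $x_0$ thus has squared Hellinger distance at most $Cx_0^2$. Squared Hellinger distance is subadditive over independent coordinates, so the change in total variation is at most $Cq^{1/2}\|W\|\prec p/n$, which is $o_P(1)$.

Second, replace $A=N_0^{-1}B$ by $A=N^{-1}B$. Since $N\to N_0$ in probability and the boundary of $\mathcal B$ has measure zero, the uniform distributions on $N^{-1}\mathcal B$ and $N_0^{-1}\mathcal B$ are at distance $o_P(1)$.

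Now let $Q$ be uniform on the group of orthogonal matrices that fix $N\theta$, independently of $(B,D)$. The matrix $Q^{\rm T}B$ has the same law as $B$, so we may take $A=N^{-1}Q^{\rm T}B$. After these changes (A11) is
$$
(nB^{\rm T}B,\;B^{-1}N\theta,\;D),
$$
which does not involve $Q$. The oracle estimator is $B^{-1}QN\tilde b$.

Given the outcomes, $B$ and $D$, the path is therefore fixed, whereas $QN\tilde b$ is uniform on a sphere of dimension $s-2$ and radius $\rho$. If ${\rm err}(\Gamma_n)\le t$, then $QN\tilde b$ lies within $C_0t$ of one of $K_n$ fixed lines in $\mathbb R^s$. Projecting these lines onto the affine span of the sphere does not increase their distance from its points. By Lemma 2(a), the conditional probability is at most $CK_n(t/\rho)^{s-5/2}$. By (6), $\rho\ge cp/n$ with probability tending to one. Taking $t=\eta_n(p/n)K_n^{-2/(2s-5)}$ and averaging over the outcomes proves (7). $\square$

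### *Proof of Theorem 2*

The upper bound in Theorem 1 is $O_P\{n^{-1/2}(L_n/K_n)^{2/(2s-5)}\}$, which proves the first assertion in (i). If $p\le n^{3/4-\varepsilon}$, the left side of (6) is $o_P(n^{-1/2})$. Replacing $(\xi,\rho)$ in (A1) by the constants $(q/n)(\xi_0,\rho_0)$ then moves the covering segments by $o_P(n^{-1/2})$, uniformly over $\mathcal P_n$. This proves the second assertion.

Let $g_n(A,\eta)$ be ${\rm pr}_{A,D}\{{\rm err}(\Gamma_n)\le\eta n^{-1/2}\}$ averaged over $D$. By (7), for fixed or varying $\eta$,
$$
\int g_n(A,\eta)\,d\Pi(A)\le C\eta^{s-5/2}K_n/L_n+o(1). \tag{A12}
$$
In (ii), pass to a subsequence on which $K_n/L_n$ is bounded. Fatou's lemma and monotonicity in $\eta$ give $\lim_{\eta\downarrow0}\liminf_ng_n(A,\eta)=0$ for almost every $A$. For such an $A$, choose $\eta$ with $\liminf_ng_n(A,\eta)<1/2$, and choose $D_n$ at which the probability does not exceed its average. Then $\Gamma_n$ is not adaptive under $(A,D_n)$.

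In (iii), let $\eta_n\to\infty$ so slowly that the right side of (A12) tends to zero. Fatou's lemma gives $\liminf_ng_n(A,\eta_n)=0$ for almost every $A$. With $D_n$ chosen as before, $\sqrt n\,{\rm err}(\Gamma_n)$ is not bounded in probability. The oracle estimator is root-$n$ consistent by Proposition 2 and (2), so no estimator taking values in $\Gamma_n$ can be. $\square$
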